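# Minimization That Is Exactly Rerandomization: A Finite-Sample Law with Bounded Marginal Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Zhang recently gave a minimization procedure with bounded marginal imbalances. Under it, the imbalance of any additional covariate is asymptotically normal, with neither shift nor variance inflation. We strengthen this limit theorem to an exact identity. For every allocation ratio we construct a sequential biased-coin procedure such that, at every sample size, the assignment given the marginal imbalances is distributed exactly as under complete randomization given those imbalances. The imbalances remain bounded in probability, at a scale polynomial in the number of margins and in the conditioning of the covariates. The units need only arrive in random order, and bounded continuous covariates are allowed. We also obtain a finite-population Berry–Esseen bound and an exact fixed-margin permutation test.

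## 1 Introduction

Minimization (Taves, 1974; Pocock and Simon, 1975) assigns patients one at a time so as to balance the treatments at every level of every prognostic factor. Its marginal imbalances are bounded in probability (Hu and Zhang, 2020). However, it also disturbs covariates that it was not asked to balance. It can inflate their variance relative to complete randomization (CR; Zhao et al., 2024). Under unequal allocation, procedures of this type can also shift their mean (Liu et al., 2025).

Several remedies have appeared. Fang and Ma (2026) remove the shift. Zhang (2026) removes both defects but lets the imbalance grow with the sample size, and Tao and Zhang (2026a) study that design in growing dimension. The closest work to ours is Tao and Zhang (2026b). For independent and identically distributed (i.i.d.) units with discrete factors, their procedure has $O_P(1)$ marginal imbalances and satisfies

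$$
\frac1{\sqrt n}\sum_{j=1}^n(T_j-\pi)Z_j\xrightarrow{d}\mathcal N\Big(0,\ \pi(1-\pi)\big\{\mathbb E Z^2-\mathbb E(\Pi_{\mathcal X}Z)^2\big\}\Big),\tag{1}
$$

where $\Pi_{\mathcal X}$ projects onto the span of the level indicators.

The limit (1) is the one obtained by stringent rerandomization, which redraws a complete randomization until it is balanced (Morgan and Rubin, 2012; Li et al., 2018). Rerandomization has a stronger property than (1). Given the imbalance, it is exactly CR, so it adds no other distortion to any statistic at any sample size. But it needs all covariates in advance, and its sequential version enrols whole groups (Zhou et al., 2018). Online balancing walks (Alweiss et al., 2021; Arbour et al., 2022) assign single units, but come with inequalities rather than an exact law.

We show that a fully sequential procedure can have this property while keeping the imbalance bounded. We know of no earlier procedure that does both. The result improves (1) in three ways:

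- A normal limit for linear statistics becomes an exact law for the whole assignment.
- I.i.d. sampling is relaxed to random order of arrival.
- Level indicators are replaced by arbitrary bounded features.

The price is a more complicated rule and, compared with Tao and Zhang (2026b), an imbalance that may be larger by a polynomial factor in the dimension.

Section 2 defines the procedure, Section 3 states its properties, and Section 4 applies them to inference. Section 5 concludes. All proofs not given in the text are in the appendix.

## 2 The Procedure

Units carry labels $1,\dots,n$. Write $T_j=1$ if unit $j$ is treated and $T_j=0$ otherwise. The target proportion is $\pi\in(0,1)$. Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $v_0=\pi(1-\pi)$, and fix a coin probability $\pi<\rho<\min\{1,2\pi\}$. Under CR the $T_j$ are independent Bernoulli$(\pi)$ variables.

Unit $j$ has a feature vector $\phi_j=\phi(X_j)\in\mathbb R^d$ with Euclidean norm $|\phi_j|\le1$. The imbalance of an assignment $t\in\{0,1\}^n$ is
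$$
\Lambda(t)=\sum_j(t_j-\pi)\phi_j,\qquad \Lambda_n=\Lambda(T).
$$
For minimization over $p$ factors, $\phi$ is $p^{-1/2}$ times the vector of all level indicators. Then $d$ is the total number of levels, and $\sqrt p\,\Lambda_n$ lists the marginal imbalances.

We write the desired law of $T$ as a mixture of independent coins with complex success probabilities. A change in the mixing density is then converted into a rule for the arriving unit. The ingredients follow.

**Coins.** Let
$$
\chi(u)=\pi e^{\mathrm i(1-\pi)u}+(1-\pi)e^{-\mathrm i\pi u}=e^{-u^2v(u)/2},\qquad 
\theta(u)=\frac{\pi e^{\mathrm i(1-\pi)u}}{\chi(u)}.
$$
The functions $v$ and $\theta$ are analytic near $0$, with $v(0)=v_0$ and $\theta(0)=\pi$. Put $b=C_0d$ and $L=b^3$, where $C_0$ is a large constant depending only on $\pi$ and $\rho$.

**Mixing densities.** For $\omega\in\mathbb R^d$ write $u_j=\phi_j^\top\omega$. Given weights $\alpha_j\in[0,1]$ on the units, define
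$$
G(\omega)=\sum_j\alpha_jv(u_j)\phi_j\phi_j^\top,\qquad 
\Phi_\alpha(\omega)=e^{-\omega^\top G(\omega)\omega/2}=\prod_j\chi(u_j)^{\alpha_j},
$$
$$
K_\alpha=1+\sum_j\alpha_j\big|\{L\,\mathrm{Id}+G(0)\}^{-1}\phi_j\big| .
$$
Let $\kappa(y)=(1-y^\top y/L^2)^{-1}$. For a scale $\sigma\ge b^4K_\alpha/2$ and $|\omega|<L/\sigma$, set
$$
H=\sigma^2\kappa(\sigma\omega)\,\mathrm{Id}+G(0),\qquad B=H^{-1}\{G(\omega)-G(0)\},\qquad 
\zeta=H^{1/2}(\mathrm{Id}+B)^{1/2}\omega ,
$$
$$
\Omega_{\alpha,\sigma}(\omega)=c_d\,e^{-\zeta^\top\zeta/2}\det D\zeta .
$$
Square roots are principal, $D\zeta$ is the Jacobian matrix in $\omega$, and $c_d$ is the standard normal density on $\mathbb R^d$ at the origin.

We identify a set $I$ of units with its indicator weights. For $r=0,1,\dots$ put
$$
\sigma_{I,r}=2^rb^4K_I,\qquad \Omega_{I,r}=\Omega_{I,\sigma_{I,r}},\qquad w_r=7\cdot8^{-r-1}.
$$
The weights $w_r$ sum to one.

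**Fluxes.** For $k\in I$, join $I\setminus k$ to $I$ by a path indexed by $\lambda\in[0,1]$. On this path unit $k$ has weight $\lambda$, the rest of $I$ has weight $1$, and the scale is $\sigma_{I\setminus k,r}^{1-\lambda}\sigma_{I,r}^{\lambda}$. Along it define
$$
J_{k,r,\lambda}=c_d\,e^{-\zeta^\top\zeta/2}\operatorname{adj}(D\zeta)\,\partial_\lambda\zeta,\qquad 
J_{I,r}=\sum_{k\in I}\int_0^1J_{k,r,\lambda}\,d\lambda ,
$$
where adj denotes the adjugate. The functions $\Omega_{\alpha,\sigma}$ and $J_{k,r,\lambda}$ are set to zero outside the ball $|\omega|<L/\sigma$.

Finally, for $s\in\mathbb R^d$ and $j\in I$, let
$$
g_{I,r}(s)=\int e^{\mathrm is^\top\omega}\,\frac{\Omega_{I,r}}{\Phi_I}\,d\omega,\qquad 
h_{I,j,r}(s)=\int e^{\mathrm is^\top\omega}\,\frac{\{\theta(u_j)-\pi\}\Omega_{I\setminus j,r}-\theta'(u_j)\phi_j^\top J_{I,r}}{\Phi_{I\setminus j}}\,d\omega ,
$$
and put $g_I=\sum_rw_rg_{I,r}$ and $h_{I,j}=\sum_rw_rh_{I,j,r}$.

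The procedure runs as follows.

**Step 1.** Start with no units and zero imbalance.

**Step 2.** When unit $j$ arrives, let $I$ be the set of units seen so far, including $j$. Let $s=\sum_{l\in I\setminus j}(T_l-\pi)\phi_l$.

**Step 3.** Treat unit $j$ with probability
$$
\pi+\frac{h_{I,j}(s)}{g_{I\setminus j}(s)}.\tag{2}
$$

**Step 4.** Return to Step 2 for the next arrival.

**Remark 2.1.** The rule uses neither the final sample size nor the covariate distribution. It sees past assignments only through $s$. By Theorem 3.1, the probability (2) lies in $[2\pi-\rho,\rho]$, so it can be realized by a random choice between the two classical biased coins.

## 3 Theoretical Properties

Let $Z_j$ be any further characteristic of unit $j$, observed or not, and let $\mathcal U=\{(X_j,Z_j)\}_{j=1}^n$. In the theorems, $C$ depends only on $\pi$ and $\rho$.

**Assumption 1.** Given $\mathcal U$, the units arrive in uniformly random order.

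The list $\mathcal U$ may be deterministic. Any i.i.d. or exchangeable arrival sequence is covered, by attaching the labels at random. The theorems below therefore describe every statistic of such a trial that ignores the order of enrolment.

Write $g=g_{\{1,\dots,n\}}$, and define
$$
a_{I,r}=\det\Big(\mathrm{Id}+\frac{v_0}{\sigma_{I,r}^{2}}\sum_{j\in I}\phi_j\phi_j^\top\Big)^{1/2},\qquad 
\bar g_I(s)=\sum_rw_ra_{I,r}\,e^{-|s|^2/(2\sigma_{I,r}^2)} .
$$

**Theorem 3.1.** *The probabilities (2) lie in $[2\pi-\rho,\rho]$, and $\bar g_I/2\le g_I\le2\bar g_I$ for every $I$. Under Assumption 1, for every $n$ and every $t\in\{0,1\}^n$,*
$$
\mathbb P(T=t\mid\mathcal U)=g\{\Lambda(t)\}\prod_{j=1}^n\pi_{t_j}.\tag{3}
$$
*Hence, given $\mathcal U$ and $\Lambda_n$, the assignment has exactly its conditional law under CR. For minimization, it is uniform over all assignments with the observed marginal imbalances.*

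Identity (3) says that the procedure has the same law as an offline rerandomization, which draws $t$ from CR and accepts it with probability $g\{\Lambda(t)\}/\sup g$. By the chain rule for relative entropy, no design with the same conditional law of $\Lambda_n$ is closer to CR.

The next theorem shows that this rerandomization is stringent. Let $\widehat\Sigma=n^{-1}\sum_j\phi_j\phi_j^\top$, and let $\widehat\Sigma^+$ be its Moore–Penrose inverse.

**Theorem 3.2.** *Under Assumption 1, for every $n$ and $x>0$,*
$$
\mathbb P\Big(|\Lambda_n|>x\,d^{9/2}\big(\operatorname{tr}\widehat\Sigma^+\big)^{1/2}\,\Big|\,\mathcal U\Big)\le Cx^{-3}.
$$

The number of strata does not enter this bound. For $p$ independent fair binary factors, $\operatorname{tr}\widehat\Sigma^+\to2+2p^2$. The marginal imbalances are then at most of order $p^6$ as $n\to\infty$, although there are $2^p$ strata.

For scalar $Z_j$, let $\hat e_j=Z_j-\hat\beta^\top\phi_j$ be the least-squares residuals, with $\hat\beta=\widehat\Sigma^+n^{-1}\sum_j\phi_jZ_j$. Then
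$$
\sum_j(T_j-\pi)Z_j=\sum_j(T_j-\pi)\hat e_j+\hat\beta^\top\Lambda_n.\tag{4}
$$

**Theorem 3.3.** *Under Assumption 1, for every $n$ and whenever $\hat e\ne0$,*
$$
\sup_x\left|\mathbb P\Big(\sum_j(T_j-\pi)\hat e_j\le x\sqrt{v_0}\,|\hat e|\,\Big|\,\mathcal U\Big)-\mathbb P\{\mathcal N(0,1)\le x\}\right|\le C\,d\,\frac{\max_j|\hat e_j|}{|\hat e|}.
$$

**Corollary 3.4.** *Suppose that the $(X_j,Z_j)$ are i.i.d. with $\mathbb EZ^2<\infty$. Then $\Lambda_n=O_P(1)$, and (1) holds with $\mathcal X$ the span of the coordinates of $\phi(X)$.*

Thus the new procedure satisfies both theorems of Tao and Zhang (2026b).

**Remark 3.1.** Random order cannot be dropped. Take $\phi\equiv1$ and a fixed order. If $\Lambda_n$ is bounded and $T$ is uniform given $\Lambda_n$, then the number treated in the first half of the trial is hypergeometric. The imbalance at that point is therefore of order $\sqrt n$.

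**Remark 3.2.** Under random order, any procedure is uniform given the number treated in every *stratum*, by symmetry. The content of Theorem 3.1 is that conditioning on the *margins* suffices.

**Remark 3.3.** The construction borrows three classical ideas. Signed mixtures of product laws represent finitely exchangeable sequences (Kerns and Székely, 2006). The map $\zeta$ is the square-root change of variables from the Morse lemma. The flux comes from the divergence identity behind the homotopy invariance of the degree (Heinz, 1959).

## 4 Exact Inference

In this section $\phi$ consists of level indicators. Let $\mathcal A=\{t:\Lambda(t)=\Lambda_n\}$.

### 4.1 A Fixed-Margin Permutation Test

Let $Y$ be the vector of observed outcomes, and let $S(t,X,Y)$ be any statistic. Define
$$
P=\frac{\#\{t\in\mathcal A:S(t,X,Y)\ge S(T,X,Y)\}}{\#\mathcal A}.
$$
If treatment has no effect on any unit, we may take $Z_j=Y_j$. Theorem 3.1 then gives $\mathbb P(P\le x\mid\mathcal U,\Lambda_n)\le x$ for all $x\in[0,1]$ and all $n$.

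This is the conditional permutation test of Rosenbaum (1984), whose reference set can be sampled as in Diaconis and Sturmfels (1998). It requires neither the order of enrolment nor a rerun of the allocation algorithm.

### 4.2 Two Binary Factors

This is the setting in which Zhao et al. (2024) observed variance inflation. Let $M_{11},M_{12},M_{21},M_{22}$ be the stratum sizes. Let $R_1,R_2$ be the numbers treated at the two levels of the first factor, and let $R'$ be the number treated at level 1 of the second factor.

Given these quantities, the probability that $k$ units are treated in stratum $(1,1)$ is exactly proportional to
$$
\binom{M_{11}}{k}\binom{M_{12}}{R_1-k}\binom{M_{21}}{R'-k}\binom{M_{22}}{R_2-R'+k}.
$$
This law depends on neither $\rho$ nor $\pi$.

## 5 Conclusion

Sequential assignment with bounded marginal imbalance can reproduce a rerandomization design exactly, at every sample size and for every allocation ratio. The absence of shift and of variance inflation in (1) is the large-sample form of this identity.

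The contribution is theoretical. Rule (2) involves $d$-dimensional integrals, for which we give no efficient algorithm, and we report no numerical study. The constant $C_0$ and the exponent $9/2$ have not been optimized. Finding a simple exact rule, and the smallest imbalance compatible with (3), are open problems.

## Appendix A. Proof of the Main Results

In the three lemmas, $C$ and the constants in $O(\cdot)$ depend only on $\pi$, and $b/d=C_0$ is sufficiently large. For complex arguments, $|\cdot|$ is the Hermitian norm and $\|\cdot\|$ is the operator norm. The symbol $\top$ never involves conjugation. Define
$$
\Psi(x)=e^{-x^2/2}+(2+x)^{-b},\qquad 
\mathcal L=\Big\{x+\mathrm i\eta:\ x,\eta\in\mathbb R^d,\ |x|<L,\ |\eta|\le\frac{L-|x|}{10}\Big\}.
$$

We first record bounds on $\kappa$ over $\mathcal L$. Let $y=x+\mathrm i\eta\in\mathcal L$ and $\tau=L-|x|$, and write $1/\kappa(y)=k_1+\mathrm ik_2$. Then
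$$
k_1=\frac{L^2-|x|^2+|\eta|^2}{L^2},\qquad k_2=-\frac{2x^\top\eta}{L^2}.
$$
Thus $\tau/L\le k_1\le\min\{1.01,\,2\tau/L\}$ and $|k_2|\le k_1/10$. It follows that
$$
|y|\le L,\qquad |\kappa|\le L/\tau,\qquad \operatorname{Re}\kappa\ge\frac1{1.01k_1}\ge0.9 .\tag{A.1}
$$

**Lemma A.1.** *Let $F$ be holomorphic near $\mathcal L$, with $|F|\le(L|\kappa|)^{3d}$ on $\mathcal L$. Suppose that $|F-F_0|\le\epsilon$ on the complex ball $|y|\le2b$, where $F_0\in\{0,1\}$ and $\epsilon\ge1/b$. Then for all $s\in\mathbb R^d$,*
$$
\Big|c_d\int_{y\in\mathbb R^d,\,|y|<L}e^{\mathrm is^\top y-\kappa y^\top y/2}F(y)\,dy-F_0e^{-|s|^2/2}\Big|\le C\epsilon\,\Psi(|s|).
$$

*Proof.* Suppose first that $|x|>L/2$. Then $k_1\le3/4+1/400$. Since $\kappa y^\top y=L^2(\kappa-1)$, (A.1) gives
$$
\operatorname{Re}(\kappa y^\top y)\ge\nu/10,\qquad \nu:=L^3/\tau\ge2b^6.\tag{A.2}
$$
Suppose instead that $|x|\le L/2$ and $|\eta|\le b$. Then $|\kappa|\le4/3$, and the identity $\kappa y^\top y=y^\top y+\kappa(y^\top y)^2/L^2$ gives
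$$
\operatorname{Re}(\kappa y^\top y)\ge|x|^2/3-|\eta|^2-1.\tag{A.3}
$$

On each line parallel to $s$, move the contour to $y=x+\mathrm i\eta(x)$, where
$$
\eta(x)=\min\{|s|,\,b,\,\tau/10\}\,s/|s|,
$$
and $\eta=0$ if $s=0$. Cauchy's theorem applies because, by (A.2), the integrand vanishes at the endpoints. The Jacobian has modulus at most $2$, and equals $1$ for $|x|\le L/2$. The domain has volume at most $(2L)^d$. We split it into parts.

*The region $|x|>L/2$.* The volume times the bound on $|F|$ is at most $\nu^{4d}\le e^{\nu/60}$. So this region contributes at most $2\sup e^{-\nu/30-|s||\eta|}$.

For $|s|\le b$ this is at most $2e^{-b^6/15}$. For $|s|>b$, the arithmetic–geometric mean inequality gives
$$
\nu/60+|s||\eta|\ge\min\big\{b|s|,\ 2(L^3|s|/600)^{1/2}\big\}\ge b|s|^{1/2}\ge b\log(2+|s|).
$$
In both cases the contribution is at most $b^{-1}(2+|s|)^{-b}$.

*The region $|x|\le L/2$, when $|s|>b$.* Here $|\eta|=b$. By (A.3), the contribution is at most
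$$
2(2L)^{4d}e^{-b|s|/2}\le b^{-1}(2+|s|)^{-b}.
$$
The term $e^{-|s|^2/2}$ obeys the same final bound.

*The region $|x|\le L/2$, when $|s|\le b$.* Here $\eta=s$. By (A.3), the part $|x|>b$ contributes at most
$$
2(2L)^{4d}e^{-b^2/6}\le b^{-1}(2+b)^{-b}.
$$
On $|x|\le b$ the integrand equals
$$
e^{-|s|^2/2-|x|^2/2}\,e^{-(\kappa-1)y^\top y/2}F(y)=e^{-|s|^2/2-|x|^2/2}\{F_0+O(\epsilon)\}.
$$
The standard normal mass of $\{|x|>b\}$ is at most $d/b^2\le1/b$, which completes the proof. ∎

Call $(\alpha,\sigma)$ *admissible* if $\sigma\ge b^4K_\alpha/2$. For such a pair put
$$
y=\sigma\omega,\qquad a=\det\{\mathrm{Id}+G(0)/\sigma^2\}^{1/2},\qquad \mathcal G=c_d\,\sig^da\,e^{-\kappa y^\top y/2}.
$$
For $k\in I$ let $\varepsilon_k=|\{L\,\mathrm{Id}+G(0)\}^{-1}\phi_k|$, computed with the weights of $I$. Then $\varepsilon_k\le b^{-3}$ and $1+\sum_{k\in I}\varepsilon_k=K_I$.

**Lemma A.2.**

*(i) For an admissible pair, $\Omega_{\alpha,\sigma}/\Phi_\alpha=\mathcal GF$, where $F$ is holomorphic in $y$ near $\mathcal L$. It satisfies $|F-1|\le Cb^{-2}$ on $|y|\le2b$ and $|F|\le(C|\kappa|)^{2d}$ on $\mathcal L$. For real $\omega$,*
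$$
|\Omega_{\alpha,\sigma}/\Phi_\alpha|\le Cc_d\,\sigma^da\,e^{-|y|^2/2}.\tag{A.4}
$$

*(ii) The path from $I\setminus k$ to $I$ is admissible, and its scale is $\sigma_{I,r}\{1+O(\varepsilon_k)\}$. Along it, $J_{k,r,\lambda}/\Phi_\alpha=\mathcal G\,(b\varepsilon_k/\sigma)\widetilde F$, where $\widetilde F$ is holomorphic near $\mathcal L$. It satisfies $|\widetilde F|\le C$ on $|y|\le2b$ and $|\widetilde F|\le L(C|\kappa|)^{2d}$ on $\mathcal L$.*

*(iii) The functions $\Omega_{I,r}$ and $J_{I,r}$ are smooth with compact support, $\int\Omega_{I,r}\,d\omega=1$, and*
$$
|I|\,\Omega_{I,r}=\sum_{j\in I}\Omega_{I\setminus j,r}+\operatorname{div}J_{I,r}.\tag{A.5}
$$

*Proof.* (i) Write $\varkappa=\sigma^2\kappa$. On $\mathcal L$ we have $|u_j|\le2/b$ and $\operatorname{Re}\varkappa\ge L$. The matrices $H$ and $G(0)$ share a real orthonormal eigenbasis, so
$$
\|H^{-1}\|\le1/|\varkappa|,\qquad |H^{-1}\phi_j|\le|\{L\,\mathrm{Id}+G(0)\}^{-1}\phi_j| .
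$$
Consequently
$$
\|B\|\le CK_\alpha|\omega|\le C|y|/b^4\le1/2 .
$$
Thus $A=(\mathrm{Id}+B)^{1/2}$ is given by the binomial series. It satisfies $\|A-\mathrm{Id}\|\le C\|B\|$, and $\|\partial A\|\le C\|\partial B\|$ for any first derivative $\partial$.

Since $H$ and $HB$ are symmetric, $A^\top H=HA$. Hence $\zeta^\top\zeta=\omega^\top H(\mathrm{Id}+B)\omega$, that is,
$$
e^{-\zeta^\top\zeta/2}=\Phi_\alpha(\omega)\,e^{-\kappa y^\top y/2}.\tag{A.6}
$$

Let $W=H^{-1/2}D\zeta$. For a unit vector $e$,
$$
We=Ae+(\partial_eA)\omega+\tfrac12(\partial_e\varkappa)H^{-1}A\omega,\qquad \partial_e\varkappa=2\varkappa^2\,\omega^\top e/L^2,
$$
$$
\partial_eB=-(\partial_e\varkappa)H^{-1}B+\sum_j\alpha_jv'(u_j)(\phi_j^\top e)H^{-1}\phi_j\phi_j^\top .
$$
Therefore $\|W-\mathrm{Id}\|\le C\Delta$, where
$$
\Delta=|\kappa||y|^2/L^2+|y|/b^4 .
$$

Next, $\det H^{1/2}=\sigma^da\,\Gamma$, with
$$
\Gamma=\prod_l\Big(1+\frac{\kappa-1}{1+\gamma_l}\Big)^{1/2},
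$$
where the $\gamma_l\ge0$ are the eigenvalues of $G(0)/\sigma^2$. Note that $|\kappa-1|\le\Delta$. By (A.6), $F=\Gamma\det W$, and so
$$
|F-1|\le(1+C\Delta)^{2d}-1 .
$$
The two bounds on $F$ follow, because $\Delta\le Cb^{-3}$ on $|y|\le2b$ and $\Delta\le C|\kappa|$ on $\mathcal L$.

For real $y$,
$$
e^{-\kappa|y|^2/2}|F|\le\exp\Big\{-\frac{|y|^2}2+\frac{\kappa|y|^2}{L^2}\Big(Cd-\frac{|y|^2}2\Big)+\frac{Cd}b\Big\}.
$$
The middle term is negative when $|y|^2>2Cd$ and bounded otherwise. This proves (A.4).

(ii) Let $Q_\lambda=L\,\mathrm{Id}+G(0)$ along the path. Then
$$
Q_\lambda^{-1}=\{\mathrm{Id}-(1-\lambda)v_0Q_1^{-1}\phi_k\phi_k^\top\}^{-1}Q_1^{-1},
$$
and the first factor is $\mathrm{Id}+O(\varepsilon_k)$. So $K_\alpha=K_I\{1+O(\varepsilon_k)\}$ throughout the path. This gives admissibility and the claim about the scale. Writing a dot for $\partial_\lambda$, it also gives $|\dot\sigma/\sigma|\le C\varepsilon_k$.

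We have
$$
\dot H=\dot\varkappa\,\mathrm{Id}+v_0\phi_k\phi_k^\top,\qquad \dot\varkappa/\varkappa=2\kappa\dot\sigma/\sigma,
$$
$$
\dot B=-H^{-1}\dot HB+\{v(u_k)-v_0\}H^{-1}\phi_k\phi_k^\top .
$$
Hence $\|\dot A\|\le C|\kappa|\varepsilon_k$.

Let $\mu_l$ be the eigenvalues of $H$. Differentiating $H^{1/2}H^{1/2}=H$ gives, in the eigenbasis,
$$
\big(H^{-1/2}\partial_\lambda H^{1/2}\big)_{ll'}=\frac{\sqrt{\mu_l}}{\sqrt{\mu_l}+\sqrt{\mu_{l'}}}\,\big(H^{-1}\dot H\big)_{ll'} .
$$
The fraction has modulus at most $1$, since the $\mu_l$ lie in the right half-plane. The scalar part of $\dot H$ contributes $\dot\varkappa H^{-1}/2$. The rank-one part contributes a matrix of Frobenius norm at most $|H^{-1}\phi_k|\le C\varepsilon_k$. Therefore
$$
|H^{-1/2}\dot\zeta|\le C|\kappa|\,\varepsilon_k|y|/\sigma .
$$
Finally,
$$
J_{k,r,\lambda}/\Phi_\alpha=\mathcal G\,\Gamma\operatorname{adj}(W)H^{-1/2}\dot\zeta,\qquad \|\operatorname{adj}W\|\le\|W\|^{d-1},
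$$
which gives the bounds on $\widetilde F$.

(iii) Fix the units. Every derivative of $\Omega$ or $J$ in $(\omega,\lambda)$ is bounded by a constant times a power of $\kappa$ times $e^{-L^2(\kappa-1)/2}$. The extensions by zero are therefore smooth.

The holomorphic form $e^{-\zeta^\top\zeta/2}d\zeta_1\wedge\dots\wedge d\zeta_d$ on $\mathbb C^d$ is closed. So is its pullback to $(\omega,\lambda)$-space. In coordinates, this says
$$
\partial_\lambda\Omega=\operatorname{div}J_{k,r,\lambda}.
$$
Integrating over $\lambda$ and summing over $k$ gives (A.5).

The same identity shows that $\int\Omega_{I,r}\,d\omega$ does not depend on $I$. For $I=\emptyset$, the map $\zeta=\sqrt\varkappa\,\omega$ is an orientation-preserving diffeomorphism of the ball onto $\mathbb R^d$. The integral therefore equals $1$. ∎

**Lemma A.3.** *The functions $g_{I,r}$ and $h_{I,j,r}$ are real. For every integer $l\ge0$ and every $s$,*
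$$
\sum_rw_rg_{I,r+l}(s)=\{1+O(b^{-1})\}\sum_rw_ra_{I,r+l}\,e^{-|s|^2/(2\sigma_{I,r+l}^2)},\tag{A.7}
$$
$$
|h_{I,j}(s)|\le Cb^{-3}\,\bar g_{I\setminus j}(s).\tag{A.8}
$$

*Proof.* Replacing $\omega$ by $-\omega$ conjugates $\Phi$, $\theta$ and $\Omega$. It sends each of $\zeta$, $J$ and $\theta'$ to minus its conjugate. Both integrands are thus conjugated, so the integrals are real.

Lemmas A.1 and A.2(i) give
$$
\big|g_{I,r}(s)-a_{I,r}e^{-|s|^2/(2\sigma_{I,r}^2)}\big|\le Cb^{-1}a_{I,r}\Psi(|s|/\sigma_{I,r}).\tag{A.9}
$$

We next bound $h_{I,j,r}$. On $\mathcal L$ we have $|\theta(u_j)-\pi|\le C|y|/\sigma$. The factors $\theta'(u_j)$ and $\Phi_\alpha/\Phi_{I\setminus j}=\chi(u_j)\chi(u_k)^{\lambda-1}$ are bounded and holomorphic there. Apply Lemma A.1 with $F_0=0$ and $\epsilon=C$, in the scale of each term. Then:

- the $\Omega$ term contributes at most $C(b/\sigma)\,a\,\Psi(|s|/\sigma)$;
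- each $J_{k,r,\lambda}$ contributes at most $C(b\varepsilon_k/\sigma)\,a\,\Psi(|s|/\sigma)$.

By Lemma A.2(ii), all these scales equal $\sigma_{I\setminus j,r}\{1+O(b^{-3})\}$. The corresponding matrices $G(0)$ differ from that of $I\setminus j$ by at most two rank-one terms of norm at most $1$. Hence $a\le Ca_{I\setminus j,r}$.

Moreover, $\Psi(x')\le C\Psi(x)$ whenever $x'=x\{1+O(b^{-3})\}$. This is immediate for $x\le b$, while for $x>b$ the Gaussian term is dominated by the polynomial one. Since $1+\sum_k\varepsilon_k=K_I$, we obtain
$$
|h_{I,j,r}(s)|\le Cb^{-3}a_{I\setminus j,r}\Psi(|s|/\sigma_{I\setminus j,r}).\tag{A.10}
$$

It remains to sum over $r$. Let $\sigma_r=2^r\sigma_0$, and let $a_r>0$ satisfy $2^{-d}a_r\le a_{r+1}\le a_r$. Every sequence $(\sigma_{I,r+l},a_{I,r+l})_{r\ge0}$ has this form.

Let $r_0$ be the least $r\ge0$ with $\sigma_r\ge|s|$. For $r=r_0-m$ with $m\ge1$,
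$$
w_ra_r\le2^{(d+3)m}w_{r_0}a_{r_0},\qquad 2+|s|/\sigma_r\ge2+2^{m-1}\ge2^{m/2}.
$$
The terms with $r\ge r_0$ decay geometrically. Since $b\ge2(d+4)$,
$$
\sum_rw_ra_r(2+|s|/\sigma_r)^{-b}\le3w_{r_0}a_{r_0}\le5\sum_rw_ra_re^{-|s|^2/(2\sigma_r^2)} .
$$
Combining this with (A.9) and (A.10) proves (A.7) and (A.8). ∎

**Proof of Theorem 3.1.** Choose $C_0$ so large that the factor $1+O(b^{-1})$ in (A.7) lies in $[1/2,2]$ and that $2Cb^{-3}\le\rho-\pi$ in (A.8). This proves the first sentence of the theorem.

Let $q_j(1)=\theta(u_j)$ and $q_j(0)=1-\theta(u_j)$. For $t_j\in\{0,1\}$,
$$
q_j(t_j)=\frac{\pi_{t_j}e^{\mathrm i(t_j-\pi)u_j}}{\chi(u_j)}=\pi_{t_j}+(2t_j-1)\{\theta(u_j)-\pi\},
$$
$$
\nabla q_j(t_j)=(2t_j-1)\theta'(u_j)\phi_j .
$$
For $t\in\{0,1\}^I$, define
$$
P_I(t)=g_I\Big(\sum_{j\in I}(t_j-\pi)\phi_j\Big)\prod_{j\in I}\pi_{t_j}=\sum_rw_r\int\prod_{j\in I}q_j(t_j)\,\Omega_{I,r}\,d\omega .
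$$
Insert (A.5), and integrate by parts for each $r$. This gives
$$
|I|P_I(t)=\sum_{j\in I}\sum_rw_r\int\prod_{l\in I\setminus j}q_l(t_l)\Big\{q_j(t_j)\Omega_{I\setminus j,r}-(2t_j-1)\theta'(u_j)\phi_j^\top J_{I,r}\Big\}d\omega .
$$
Put $s_j=\sum_{l\in I\setminus j}(t_l-\pi)\phi_l$. By the definitions of $g$ and $h$, the last display is
$$
P_I(t)=\frac1{|I|}\sum_{j\in I}P_{I\setminus j}(t_{I\setminus j})\Big\{\pi_{t_j}+(2t_j-1)\frac{h_{I,j}(s_j)}{g_{I\setminus j}(s_j)}\Big\}.\tag{A.11}
$$

Now condition on $\mathcal U$ and on the event that the first $|I|$ arrivals form the set $I$. The last of them is a uniform element $j$ of $I$, and the others arrive in uniform order. The expression in braces in (A.11) is the probability that rule (2) gives $t_j$ to unit $j$.

So the conditional law of $(T_j)_{j\in I}$ satisfies the recursion (A.11). The initial values agree as well, since $P_\emptyset=g_\emptyset(0)=1$ by Lemma A.2(iii). Induction on $|I|$ proves (3).

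For level indicators, $\Lambda(t)$ determines $\sum_jt_j$. The right side of (3) is then constant on each level set of $\Lambda$, which gives uniformity. ∎

**Proof of Theorem 3.2.** Take $I=\{1,\dots,n\}$ and drop it from the notation. Let $\mathbb E_0$ denote expectation under CR given $\mathcal U$.

Since $\mathbb E_0e^{\mathrm i\omega^\top\Lambda_n}=\Phi(\omega)$, we have $\mathbb E_0g_r(\Lambda_n)=\int\Omega_r\,d\omega=1$. Take expectations in (A.7) and keep only the first term on the right. This gives
$$
a_l\,\mathbb E_0e^{-|\Lambda_n|^2/(2\sigma_l^2)}\le2/w_0\qquad(l\ge0).
$$
On the event $|\Lambda_n|>x\sqrt d\,\sigma_0$,
$$
a_re^{-|\Lambda_n|^2/(2\sigma_r^2)}\le2^de^{-3dx^2/(8\cdot4^r)}\,a_{r+1}e^{-|\Lambda_n|^2/(2\sigma_{r+1}^2)} .
$$
Therefore (3) and $g\le2\bar g$ yield
$$
\mathbb P(|\Lambda_n|>x\sqrt d\,\sigma_0\mid\mathcal U)\le C\sum_r8^{-r}\min\big\{1,\,2^de^{-3dx^2/(8\cdot4^r)}\big\}.
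$$
When $x\ge2^{r+1}$, the minimum is at most $e^{-x^2/(8\cdot4^r)}$. The sum is thus at most $Cx^{-3}$.

Finally, let $\lambda_l$ be the eigenvalues of $\widehat\Sigma$. By the Cauchy–Schwarz inequality,
$$
K-1\le\Big\{\sum_l\frac{n^2\lambda_l}{(L+v_0n\lambda_l)^2}\Big\}^{1/2}\le v_0^{-1}(\operatorname{tr}\widehat\Sigma^+)^{1/2}.
$$
If $\widehat\Sigma=0$, then $\Lambda_n=0$ and there is nothing to prove. Otherwise $\operatorname{tr}\widehat\Sigma^+\ge1$, so
$$
\sqrt d\,\sigma_0=\sqrt d\,b^4K\le Cd^{9/2}(\operatorname{tr}\widehat\Sigma^+)^{1/2}.
$$
Rescaling $x$ finishes the proof. ∎

**Proof of Theorem 3.3.** Put
$$
\varrho=\frac{\max_j|\hat e_j|}{|\hat e|},\qquad \delta_j=\frac{\xi\,\hat e_j}{\sqrt{v_0}\,|\hat e|},\qquad |\xi|\le\Xi:=\frac{\sqrt{v_0}}{b\varrho}.
$$
Let $f(\xi)$ be the conditional characteristic function of the standardized sum. By (3) and Lemma A.2(iii),
$$
f(\xi)-e^{-\xi^2/2}=\sum_rw_r\int\Big\{\prod_j\chi(u_j+\delta_j)-e^{-\xi^2/2}\prod_j\chi(u_j)\Big\}\frac{\Omega_r}{\Phi}\,d\omega .
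$$

On the support of $\Omega_r$, both $|u_j|$ and $|\delta_j|$ are at most $1/b$. Also $\sum_ju_j\delta_j=0$, because residuals are orthogonal to the features. With $q=v_0\sum_ju_j^2=\omega^\top G(0)\omega$, it follows that
$$
v_0\sum_j(u_j+\delta_j)^2=q+\xi^2 .
$$

Write $\log\chi(u)=-v_0u^2/2+\psi(u)$. For small real $u$ we have $|\psi'(u)|\le Cu^2$ and $|\operatorname{Re}\psi(u)|\le Cu^4$. Hence both terms in braces have modulus at most
$$
\exp\Big\{-\Big(1-\frac1{2d}\Big)\frac{q+\xi^2}2\Big\},
$$
and their logarithms differ by at most $C\varrho|\xi|(q+\xi^2)$.

Now use (A.4) and $\sigma_r^da_r=\det\{\sigma_r^2\mathrm{Id}+G(0)\}^{1/2}$. The remaining integral is dominated by a Gaussian one. Its total mass is $(1-1/(2d))^{-d/2}\le C$, and after normalization $q$ has mean at most $2d$. Thus
$$
|f(\xi)-e^{-\xi^2/2}|\le C\varrho\,|\xi|\,(d+\xi^2)\,e^{-\xi^2/4}.
$$
Esseen's smoothing inequality (Feller, 1971, XVI.3) bounds the Kolmogorov distance by
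$$
C\int_{-\Xi}^{\Xi}\frac{|f(\xi)-e^{-\xi^2/2}|}{|\xi|}\,d\xi+\frac C\Xi\le Cd\varrho .\qquad∎
$$

**Proof of Corollary 3.4.** Let $\Sigma=\mathbb E\,\phi(X)\phi(X)^\top$. Almost surely, $\widehat\Sigma\to\Sigma$ and the range of $\widehat\Sigma$ lies in that of $\Sigma$. Hence $\widehat\Sigma^+\to\Sigma^+$, and Theorem 3.2 gives $\Lambda_n=O_P(1)$.

Likewise, almost surely, $\hat\beta$ converges,
$$
|\hat e|^2/n\to\mathbb EZ^2-\mathbb E(\Pi_{\mathcal X}Z)^2,\qquad \max_j|\hat e_j|=o(\sqrt n).
$$
If the limit of $|\hat e|^2/n$ is positive, (1) follows from (4) and Theorem 3.3. If it is zero, then $\hat e=0$ almost surely, and the sum in (4) is $O_P(1)$. ∎
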